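\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\bE{\mathbb{E}}
\def\cN{\mathcal{N}}
\def\cV{\mathcal{V}}
\def\cZ{\mathcal{Z}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\begin{document}
\title{How Fast Can Consensus Be Stopped\\ with a Few Bits?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how quickly linear consensus on a fixed, strongly connected digraph can be stopped by local rules that keep only a few bits per node. The node states are $n$-dimensional, and agreement is measured in the maximum norm. To each weight matrix we attach an integer $T^*$, computable by linear programming. A minimum-consensus counter with $\lceil\log_2(T^*+1)\rceil$ bits, designed from the weight matrix, detects consensus within $T^*$ slots in every dimension. Any deterministic rule that is faster by even one slot needs $\Omega(n)$ bits, with a constant that depends on the network. Over networks with at most $N$ nodes, diameter at most $D<N$ and mixing time at most $t$, the worst value of $T^*$ is $\Theta(D+t\log\min\{D,\ln N\})$, provided that the minimum exceeds an absolute constant. The doubly logarithmic dependence on $N$ is attained by a second rule. It needs only $t$, $D$ and each node's own weights, and it also works in any norm and on time-varying networks.
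\end{abstract}

\section{Introduction}
A consensus algorithm reaches agreement only in the limit, so its nodes need a rule that tells them when to stop. Such a rule has two costs. The first is its \emph{overhead}, the number of bits that a node stores and broadcasts besides its state. The second is its \emph{response time}, the number of slots between the arrival of consensus and its detection. When the states are long vectors, as in distributed estimation and learning, one would like a short response time with an overhead that does not grow with the dimension.

Yadav and Salapaka \cite{yadav} run maximum and minimum protocols beside the iteration. This gives a response time of the order of the diameter $D$, but the overhead is proportional to the dimension $n$. Their method has been extended to switching graphs \cite{saraswat} and to quantized links \cite{makridis}. Event-triggered schemes \cite{manitara} save transmissions, but a silent node may have to restart. Extrapolation methods \cite{sundaram} require the nodes to store past states.

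Xie, You and Wu \cite{xie} formulated the local stopping problem studied here, in which stored histories are excluded and the overhead is to be minimized. They showed that one integer counter suffices in every dimension. Their nodes test whether neighbors agree within $\delta/D$, which implies global agreement within $\delta$. The network must therefore contract by an extra factor $D$, and their argument bounds the response time by $O(D+t\log D)$, where $t$ is the mixing time. Melbourne \emph{et al.} \cite{melbourne} later gave another lightweight criterion for vector states, valid in any norm. To our knowledge it has been open whether a small overhead forces a slow response, and what the fastest such rule is. Lower bounds for approximate consensus such as \cite{fugger} concern the convergence time and do not address this question.

We answer both questions in the model of \cite{xie}, for fixed strongly connected networks and the maximum norm.

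\begin{enumerate}
\item For every weight matrix $A$, the best response time of a deterministic rule with dimension-free overhead is an explicit integer $T^*$. It is attained by a minimum-consensus counter, as in \cite{xie}, with a new local test designed from $A$ (Theorem~\ref{thm:rule}).
\item A deterministic rule with response time $T^*-1$ needs at least $c(A)n$ bits for large $n$. A randomized rule needs $n^{c(A)}$ bits to gain more than $D$ slots (Theorem~\ref{thm:lower}). For every target of at least $3D+1$ slots, the least deterministic overhead is therefore either bounded or of order exactly $n$ (Corollary~\ref{cor:jump}).
\item For $N>D$ and $\min\{D,\ln N\}$ above an absolute constant, the worst case of $T^*$ is
$$\Theta\big(D+t\log\min\{D,\ln N\}\big)$$
(Theorem~\ref{thm:worst}). So the bound of \cite{xie} cannot be improved in terms of $D$ and $t$ alone, while its factor $\log D$ can always be replaced by a factor of order $\log\log N$. The rule that does this needs no knowledge of $A$ beyond $t$, $D$ and each node's own weights (Theorem~\ref{thm:var}).
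\end{enumerate}

The main difficulty is the lower bound. The nodes exchange exact real vectors free of charge, and their observations at different slots overlap heavily, so a two-party argument does not apply to a general network. We treat each pair of a node and a slot as one player in the number-on-the-forehead model of Chandra, Furst and Lipton \cite{cfl}. We use the Cauchy--Schwarz method of \cite{bns} and a balanced version of the pattern tensors of \cite{chatto,lee}. The use of parity estimates to obtain a linear bound follows the work on multiparty set disjointness in \cite{sherstov,rao}. The new step is an iteration that uses convexity to reach, through many small exchanges, any state that passes all local tests, however far it is from consensus.

Section~\ref{sec:model} states the problem and Section~\ref{sec:rule} constructs the optimal rule. Section~\ref{sec:lower} proves its optimality and extends the argument to other distributed algorithms. Section~\ref{sec:sens} evaluates $T^*$, and Section~\ref{sec:concl} concludes.

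\textbf{Notation:} The digraph has node set $\cV$, with $|\cV|=N\ge2$. The set $\cN_i$ consists of $i$ and its in-neighbors, $d_{ij}$ is the distance from $j$ to $i$, and $D=\max d_{ij}$. For $x\in\bR^N$, let $\osc(x)=\max_ix_i-\min_ix_i$, and let $P_jx$ be the restriction of $x$ to $\cN_j$. Maps defined on vectors act on matrices column by column, and $K^n$ is the set of matrices whose $n$ columns lie in $K$. The sum of the entries of a nonnegative vector $y$ is $|y|$.

\section{Local Stopping with Limited Overhead}\label{sec:model}
\subsection{Consensus Algorithms}
Node $i$ has a state $x_i(k)\in\bR^n$, which is row $i$ of a matrix $X(k)$. The states evolve as
\begin{equation}\label{eq:cons}
X(k+1)=AX(k).
\end{equation}
The following assumption is in force throughout, except in Theorem~\ref{thm:var}, which allows time-varying weights.

\begin{ass}\label{ass}
The matrix $A=(\alpha_{ij})$ is row stochastic, $\alpha_{ij}>0$ exactly when $j\in\cN_i$, and the graph is strongly connected.
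\end{ass}

Fix $\delta>0$. The network is in \emph{global $\delta$-consensus} if $\|x_i-x_j\|_\infty<\delta$ for all $i,j$. Equivalently $X\in K^n$, where
$$K=\{x\in\bR^N:\osc(x)<\delta\}.$$
This set is open and convex, and $AK\subseteq K$. Hence consensus persists from the first slot at which it holds. We call that slot $k_0$.

The ergodic coefficient of a stochastic matrix $M$ is $\tau(M)=\min_{i,j}\sum_l\min\{M_{il},M_{jl}\}$. In any norm, multiplication by $M$ shrinks $\max_{i,j}\|x_i-x_j\|$ to at most $1-\tau(M)$ times its value. The \emph{mixing time} is
$$t_A=\min\{t\ge1:\tau(A^t)\ge1/2\}.$$

\subsection{Local Stopping Rules}
We use the scheme of \cite{xie} and make the number of bits explicit.

\begin{defi}\label{def:rule}
In a \emph{$b$-bit rule}, node $i$ keeps a variable $s_i(k)\in\{0,1\}^b$. It has a fixed initial value and is updated by
\begin{equation}\label{eq:rule}
s_i(k+1)=\mathcal Q_i\big(P_iX(k),(s_j(k))_{j\in\cN_i}\big).
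\end{equation}
Node $i$ raises an \emph{alarm} at slot $k$ if $\mathcal J_i(s_i(k))\ge0$. Let $\sigma$ be the first slot at which some node raises an alarm. The rule has \emph{response time} $T$ if
\begin{equation}\label{eq:resp}
k_0\le\sigma\le k_0+T\qquad\text{for every }X(0).
\end{equation}
\end{defi}

The functions $\mathcal Q_i$ and $\mathcal J_i$ are arbitrary and may depend on $A$, $\delta$ and $n$. Our lower bounds also allow them to depend on $k$. A \emph{randomized} $b$-bit rule is a probability distribution over such time-dependent rules, which covers both shared and private coins. It has response time $T$ if, for each $X(0)$, the inequalities in \eqref{eq:resp} hold with probability at least $2/3$.

The first alarm is forwarded, so all nodes halt within $D$ further slots. Halting does not affect $\sigma$. In the analysis we therefore let \eqref{eq:cons} and \eqref{eq:rule} run forever.

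\section{An Optimal Local Stopping Rule}\label{sec:rule}
\subsection{Locally Plausible States}
The value $s_i(T)$ depends only on the observations $P_jX(k)$ with $(j,k)$ in the set
$$C_i(T)=\{(j,k):k\ge0,\ k+d_{ij}<T\}.$$

\begin{defi}\label{def:safe}
A vector $x\in\bR^N$ is \emph{locally plausible} for $(i,T)$ if
$$P_jA^kx\in P_jA^kK\qquad\text{for all }(j,k)\in C_i(T).$$
Let $H_i(T)$ be the set of these vectors, and put
$$T_i=\min\{T\ge0:A^TH_i(T)\subseteq K\},\qquad T^*=\min_iT_i.$$
\end{defi}

Thus each observation of a locally plausible trajectory could have come from a trajectory that started in consensus. Different observations may be explained by different trajectories.

By scaling, $T_i$ does not depend on $\delta$. To test whether $A^TH_i(T)\subseteq K$, replace $K$ by its closure in the definition of $H_i(T)$, and maximize each difference $(A^Tx)_u-(A^Tx)_v$ over the resulting set. These are linear programs of size polynomial in $N$ and $T$. By homogeneity, the inclusion holds exactly when all their values are at most $\delta$.

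\begin{lem}\label{lem:basic}
For every node $i$,
$$\max_ud_{iu}\le T_i\le D+1+t_A\lceil\log_2D\rceil.$$
\end{lem}
\begin{proof}
The upper bound is the argument of \cite{xie}. Let $k=t_A\lceil\log_2D\rceil$ and $x\in H_i(k+D+1)$. On each $\cN_j$, the vector $A^kx$ agrees with a vector of oscillation less than $\delta/D$. Summing along shortest paths gives $A^kx\in K$, and hence $A^{k+D+1}x\in K$.

For the lower bound, let $T<d_{iu}$, and let $x$ equal $M>0$ at $u$ and zero elsewhere. Then $P_jA^kx=0$ for all $(j,k)\in C_i(T)$, so $x\in H_i(T)$. However, $(A^Tx)_i=0$ and $(A^Tx)_u\ge M\alpha_{uu}^T$. Thus $A^Tx\notin K$ for large $M$.
\end{proof}

\subsection{Design of the Rule}
Each node asks how long ago consensus could have been reached, judging from its current observation. Define the \emph{age} $a_i(k)$ as the largest $l\in\{0,\dots,T^*-1\}$ such that every column of $P_iX(k)$ lies in $P_iA^lK$. If there is no such $l$, put $a_i(k)=-1$. The sets $P_iA^lK$ decrease with $l$. So for $0\le l<T^*$, we have $a_i(k)\ge l$ exactly when all these columns lie in $P_iA^lK$. Algorithm~\ref{alg} feeds the ages into a minimum-consensus counter.

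\begin{algorithm}
\caption{The age counter at node $i$}\label{alg}
\begin{algorithmic}
\STATE Set $z_i(0)=0$.
\FOR{$k=0,1,2,\dots$}
\STATE Raise the alarm if $T_i=T^*$ and $z_i(k)=T^*$.
\STATE Broadcast $x_i(k)$ and $z_i(k)$, and compute $a_i(k)$.
\STATE Set $z_i(k+1)=1+\min\{a_i(k),\ \min_{j\in\cN_i}z_j(k)\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:rule}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} is a $\lceil\log_2(T^*+1)\rceil$-bit rule with response time $T^*$, in every dimension $n$.
\end{thm}
\begin{proof}
The counters stay in $\{0,\dots,T^*\}$. We claim that, for $0\le T\le T^*$, the inequality $z_i(k)\ge T$ holds if and only if $k\ge T$ and
$$a_j(k-T+l)\ge l\qquad\text{for all }(j,l)\in C_i(T).$$
This is trivial for $T=0$. Next, $z_i(k)\ge T+1$ holds if and only if $k\ge1$, $a_i(k-1)\ge T$, and $z_j(k-1)\ge T$ for all $j\in\cN_i$. Since
$$C_i(T+1)=\{(i,T)\}\cup\bigcup_{j\in\cN_i}C_j(T),$$
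the claim follows by induction.

Consequently $z_i(k)=T^*$ if and only if $k\ge T^*$ and every column of $X(k-T^*)$ lies in $H_i(T^*)$. When $T_i=T^*$, this implies $X(k)\in K^n$, so no alarm is premature. Since $K\subseteq H_i(T^*)$, an alarm is raised by slot $k_0+T^*$.
\end{proof}

Like the counter of \cite{xie}, the rule is time invariant and is never reinitialized. The matrix $A$ is needed to specify the sets $P_iA^lK$ and the numbers $T_i$.

\section{The Overhead of Any Faster Rule}\label{sec:lower}
\subsection{Cylinder Intersections and Convex Sets}\label{sec:cyl}
This subsection is independent of consensus. Let $V$ be a finite-dimensional real vector space, let $L_1,\dots,L_m$ be affine maps on $V$, and let $K\subseteq V$ be any nonempty open convex set. By adding constant maps we may assume that $m\ge2$.

We call the $n$ components of $X\in V^n$ its columns. A \emph{cylinder intersection} is a function on $V^n$ of the form
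$$\chi(X)=\prod_{p=1}^m\chi_p(L_pX),$$
where the $\chi_p$ are arbitrary functions with values in $\{0,1\}$. For a function $F$ on $V^n$, let $\bar F(X)$ be the average of $F$ over the $n!$ column permutations of $X$. Note that $\bar\chi$ is an average of cylinder intersections.

\begin{thm}\label{thm:core}
Let $x^*\in V$ satisfy $L_px^*\in L_pK$ for every $p$. There are a finite set $G\subset K$ and constants $c,\nu_0>0$, independent of $n$, with the following property. Let $X\in V^n$ contain every element of $G$ as a column at least $\nu\ge\nu_0$ times.
\begin{enumerate}\renewcommand{\labelenumi}{\rm(\alph{enumi})}
\item If $\chi$ is a cylinder intersection with $\bar\chi(X)\ge e^{-c\nu}$, then $\chi(X')=1$ for some $X'$ that has $x^*$ as a column.
\item Let $F$ be a mixture of $\{0,1\}$-valued functions, each of which is a sum of at most $2^B$ cylinder intersections, where $0\le B\le\nu^c$. Then $F(X')\ge\bar F(X)-1/4$ for some $X'$ that has $x^*$ as a column.
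\end{enumerate}
\end{thm}

We first connect $K$ to $x^*$ by small steps. Choose $g_p\in K$ with $L_pg_p=L_px^*$. For a positive integer $q$, define a set of \emph{letters} and their associated columns by
\begin{align*}
\cZ&=\{\lambda\in\bZ_{\ge0}^m:|\lambda|<q+m\},\\
\xi(\lambda)&=x^*+\frac1q\sum_{p=1}^m\lambda_p(g_p-x^*).
\end{align*}
Then $\xi(0)=x^*$, and
\begin{equation}\label{eq:blind}
L_p\xi(\lambda)\text{ does not depend on }\lambda_p.
\end{equation}

Let $Y_0=\{\lambda\in\cZ:|\lambda|\ge q\}$. If $|\lambda|=q$, then $\xi(\lambda)$ lies in the convex hull of $g_1,\dots,g_m$, which is a compact subset of $K$. Every point of $\xi(Y_0)$ is within $(m/q)\max_p\|g_p-x^*\|$ of this hull. Since $K$ is open, we can fix $q$ so large that $G:=\xi(Y_0)\subset K$.

List the other letters as $\lambda^1,\dots,\lambda^R=0$, in nonincreasing order of $|\lambda|$, and put $Y_l=Y_{l-1}\cup\{\lambda^l\}$. Then
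\begin{equation}\label{eq:cube}
\lambda^l+\eta\in Y_{l-1}\qquad\text{for all }\eta\in\{0,1\}^m\setminus\{0\}.
\end{equation}
We say that $X$ \emph{holds $\nu$ copies of} $Y\subseteq\cZ$ if there are disjoint sets of $\nu$ column positions, one set for each $\lambda\in Y$, on which the columns of $X$ equal $\xi(\lambda)$.

The next lemma introduces one new letter. For a function $f$ on $\{0,1\}^h$ and a set $I\subseteq\{1,\dots,h\}$, write $\hat f(I)=\bE[f(y)(-1)^{\sum_{i\in I}y_i}]$, where $y$ is uniform.

\begin{lem}\label{lem:exch}
Let $h,r\ge1$ and $w\ge m$ be integers, and put
$$S=(2w)^{m-1},\qquad\theta=(m/w)^{1/2^{m-1}}.$$
Suppose that $X$ holds $2hrS$ copies of $Y_{l-1}$. Then there are $X_0=X,X_1,\dots,X_h\in V^n$ such that $X_j$ holds $jr$ copies of $Y_l$ and, for every cylinder intersection $\chi$, the function $f(y)=\bar\chi(X_{|y|})$ satisfies
\begin{equation}\label{eq:fourier}
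|\hat f(I)|\le\theta^{|I|}\qquad\text{for all }I.
\end{equation}
\end{lem}
\begin{proof}
Write $[w]=\{1,\dots,w\}$. A \emph{block} has $S$ cells $(a,e)\in[w]^{m-1}\times\{0,1\}^{m-1}$. Its contents are determined by an array $\rho:[w]^{m-1}\to\{0,1\}$ and by pointers $(a_p^*,e_p^*)\in[w]\times\{0,1\}$ for $1\le p<m$. Cell $(a,e)$ carries the letter $\lambda^l+\eta$, where
\begin{align*}
\eta_p&=\mathbf 1\{(a_p,e_p)\ne(a_p^*,e_p^*)\}\qquad(p<m),\\
\eta_m&=\rho(a)\oplus e_1\oplus\dots\oplus e_{m-1}.
\end{align*}
Here $\oplus$ is addition modulo two. The \emph{type} of the block is the bit
$$1\oplus\rho(a^*)\oplus e_1^*\oplus\dots\oplus e_{m-1}^*.$$

The multiset of letters in a block depends only on its type. To see this, consider first the cells with $a\ne a^*$. Their patterns $(\eta_1,\dots,\eta_{m-1})$ are nonzero, and by symmetry the number of these cells with each pattern does not depend on the pointers. Flipping $e_p$, for the first $p$ with $a_p\ne a_p^*$, preserves the pattern and flips $\eta_m$. So these cells carry a fixed multiset that does not contain $\lambda^l$. On the cells with $a=a^*$ we have $\eta_p=e_p\oplus e_p^*$ for $p<m$. There $\eta$ runs once through the vectors of odd weight if the type is $0$, and once through the vectors of even weight if the type is $1$. In particular, $\lambda^l$ occurs once in a block of type $1$ and never in a block of type $0$.

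Realize each cell with letter $\lambda$ by $r$ columns equal to $\xi(\lambda)$. By \eqref{eq:cube}, we can find $h$ disjoint blocks of type $0$ in $X$, while the remaining columns still hold $hrS$ copies of $Y_{l-1}$. Let $X_j$ be obtained by replacing the first $j$ blocks by blocks of type $1$. Then $X_j$ holds $jr$ copies of $Y_l$.

Now refill the $h$ blocks using independent uniform arrays and pointers, and keep the other columns. Let $\rho$ denote all the arrays, and let $\pi_p$ denote the $p$th pointers of all blocks. Call the result $X(\rho,\pi)$. Its vector of types $y$ is uniform, and it is a column permutation of $X_{|y|}$. Hence
$$\hat f(I)=\bE\big[\bar\chi(X(\rho,\pi))\,\psi(\rho,\pi)\big],\qquad\psi=(-1)^{\sum_{i\in I}y_i}.$$
It suffices to bound this expectation with a single cylinder intersection $\chi$ in place of $\bar\chi$.

By \eqref{eq:blind}, the factor $\chi_p$ does not depend on $\pi_p$ for $p<m$, and $\chi_m$ does not depend on $\rho$. Apply the Cauchy--Schwarz inequality $m-1$ times, as in \cite{bns}. The $p$th application removes $\chi_p$ and replaces $\pi_p$ by two independent copies $\pi_p^0,\pi_p^1$. The remaining copies of $\chi_m$ can be taken outside the average over $\rho$. This gives
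$$\big|\bE[\chi\psi]\big|^{2^{m-1}}\le\bE_{\pi^0,\pi^1}\Big|\bE_\rho\prod_{\omega\in\{0,1\}^{m-1}}\psi(\rho,\pi^\omega)\Big|,$$
where $\pi^\omega=(\pi_1^{\omega_1},\dots,\pi_{m-1}^{\omega_{m-1}})$.

Suppose that, in some block of $I$, the two copies of $a_p^*$ differ for every $p$. Then the product contains the signs of $2^{m-1}$ distinct entries of that block's array, and its average over $\rho$ is zero. The probability that no block of $I$ has this property is at most $(m/w)^{|I|}$. This proves \eqref{eq:fourier}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
(a) We first prove a one-step statement. Given $\epsilon\in(0,1]$, choose $w$ so that $8\sqrt\theta\le\epsilon/5$, and put $\epsilon'=\epsilon/(90S)$. Suppose that $X$ holds $\mu$ copies of $Y_{l-1}$ and that $\bar\chi(X)\ge e^{-\epsilon'\mu}$. Let $\mu'=\lfloor\mu/(8S)\rfloor$. We claim that, if $\mu$ is large in terms of $\epsilon$ and $m$, then some $X'$ holds $\mu'$ copies of $Y_l$ and satisfies $\bar\chi(X')\ge e^{-\epsilon\mu'}$.

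Apply Lemma~\ref{lem:exch} with $r=1$ and $h=4\mu'$. Since $f\ge0$, we have $|\hat f(I)|\le\bE f$ as well as \eqref{eq:fourier}. Taking the geometric mean of the two bounds gives
$$f(0)=\sum_I\hat f(I)\le(1+\sqrt\theta)^h\sqrt{\bE f}.$$
For large $\mu$ we have $\mu\le9S\mu'$, and therefore
$$\bE f\ge e^{-2\epsilon'\mu-8\sqrt\theta\mu'}\ge e^{-2\epsilon\mu'/5}.$$
By Hoeffding's inequality, $|y|<\mu'$ has probability at most $e^{-\mu'/2}$. Since $f\le1$, some $j\ge\mu'$ satisfies
$$\bar\chi(X_j)\ge e^{-2\epsilon\mu'/5}-e^{-\mu'/2}\ge e^{-\epsilon\mu'},$$
again for large $\mu$. This proves the claim.

Set $\epsilon_R=1$ and, going backwards, let $\epsilon_{l-1}$ be the number $\epsilon'$ associated with $\epsilon_l$. The matrix $X$ in the theorem holds $\mu=\lfloor\nu/|\cZ|\rfloor$ copies of $Y_0$. If $c\le\epsilon_0/(2|\cZ|)$ and $\nu_0$ is large, then $\bar\chi(X)\ge e^{-\epsilon_0\mu}$ and the claim can be applied for $l=1,\dots,R$ in turn. The final matrix has $\xi(0)=x^*$ as a column, and $\bar\chi$ is positive on it. So $\chi$ equals one on one of its column permutations.

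(b) We use Markov's inequality for polynomials, in the manner of \cite{ns}. It states that a real polynomial $\phi$ of degree at most $\Delta$ satisfies $\max|\phi'|\le\Delta^2\max|\phi|$ on $[-1,1]$. Put
\begin{gather*}
\beta=1/(20R),\qquad\Delta=\lceil B+\log_2(1/\beta)\rceil,\\
h=\lceil2\Delta^2\beta^{-1}\ln(1/\beta)\rceil,\qquad w=m(2h)^{2^{m-1}},
\end{gather*}
so that $\theta=1/(2h)$. Suppose that $X$ holds $2hrS$ copies of $Y_{l-1}$. Take the matrices $X_j$ of Lemma~\ref{lem:exch}, which do not depend on $\chi$, and let $f(y)=\bar F(X_{|y|})$. Then $0\le f\le1$ and $|\hat f(I)|\le2^B\theta^{|I|}$.

For $|u|\le1$, the polynomial $\phi(u)=\sum_I\hat f(I)u^{|I|}$ is the mean of $f(y)$ when the bits of $y$ are independent and equal one with probability $(1-u)/2$. So $0\le\phi\le1$ on $[-1,1]$. The coefficient of $u^j$ has modulus at most $2^{B-j}$. Truncating at degree $\Delta$ therefore changes $\phi$ by at most $\beta$ on $[-1,1]$, and the truncation has derivative at most $2\Delta^2$ in modulus there. At $u=1-\beta/\Delta^2$ we obtain
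$$\phi(u)\ge\phi(1)-4\beta=\bar F(X)-4\beta.$$
For this $u$, the event $y=0$ has probability $(1-\beta/(2\Delta^2))^h\le\beta$. Hence $\bar F(X_j)\ge\bar F(X)-5\beta$ for some $j\ge1$, and this $X_j$ holds $r$ copies of $Y_l$.

We can repeat this step for $l=1,\dots,R$ if $\lfloor\nu/|\cZ|\rfloor\ge(2hS)^R$. The right side is bounded by a fixed polynomial in $B$, so the condition holds when $B\le\nu^c$, $c$ is small and $\nu_0$ is large. The total loss is $5\beta R=1/4$. A suitable column permutation of the final matrix is the required $X'$.
\end{proof}

\subsection{Optimality of the Age Counter}
We return to consensus and to the set $K$ of Section~\ref{sec:model}.

\begin{thm}\label{thm:lower}
Under Assumption~\ref{ass}, there are $c>0$ and $n_0$, depending only on $A$, such that the following hold for $n\ge n_0$.
\begin{enumerate}\renewcommand{\labelenumi}{\rm(\alph{enumi})}
\item Every deterministic $b$-bit rule with response time $T<T^*$ has $b\ge cn$.
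\item Every randomized $b$-bit rule with response time $T<T^*-D$ has $b\ge n^c$.
\end{enumerate}
\end{thm}
\begin{proof}
By scaling we may take $\delta=1$. There are only finitely many $T<T^*$, so we may fix one.

(a) The \emph{$i$-transcript} of an initial state $X$ is the list of the values $s_j(k+1)$ for $(j,k)\in C_i(T)$. There are at most $2^{bNT}$ such lists, and each determines whether node $i$ raises an alarm by slot $T$.

If $(j,k)\in C_i(T)$, $k\ge1$ and $l\in\cN_j$, then $(l,k-1)\in C_i(T)$. So every auxiliary value used in computing an entry of the list is either initial or itself on the list. By induction on $k$, a given list is the $i$-transcript of $X$ exactly when its entries satisfy \eqref{eq:rule} for every $(j,k)\in C_i(T)$. For a fixed list, each of these conditions involves only $P_jA^kX$. The indicator of having a given $i$-transcript is thus a cylinder intersection for the maps $P_jA^k$, $(j,k)\in C_i(T)$.

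Since $T<T_i$ for every $i$, there are vectors $x^i\in H_i(T)$ with $A^Tx^i\notin K$. Apply Theorem~\ref{thm:core} to each $x^i$. Let $G$ be the union of the resulting finite sets, and let $c_1$ be the least of the resulting constants $c$. Choose $X\in K^n$ that contains each element of $G$ at least $\nu=\lfloor n/|G|\rfloor$ times.

Every column permutation of $X$ has $k_0=0$, so it causes an alarm by slot $T$. Hence there are a node $i$ and an $i$-transcript with an alarm at $i$ whose indicator $\chi$ satisfies $\bar\chi(X)\ge N^{-1}2^{-bNT}$.

Suppose that this number is at least $e^{-c_1\nu}$. For large $n$, Theorem~\ref{thm:core}(a) gives an initial state $X'$ with the same $i$-transcript and with $x^i$ as a column. From $X'$, node $i$ raises an alarm by slot $T$, although $A^TX'\notin K^n$ and so $k_0>T$. This contradicts \eqref{eq:resp}. Therefore
$$bNT\ln2+\ln N>c_1\lfloor n/|G|\rfloor,$$
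which proves (a).

(b) Fix any node $i$. Since $T+D<T_i$, some $x^*\in H_i(T+D)$ has $A^{T+D}x^*\notin K$, and hence $A^Tx^*\notin K$. The set $C_i(T+D)$ contains every pair $(j,k)$ with $0\le k<T$. So Theorem~\ref{thm:core} applies to $x^*$ and the maps $P_jA^k$, $j\in\cV$, $0\le k<T$.

Let $F(X)$ be the probability of an alarm by slot $T$. Considering the transcripts of all nodes together shows that $F$ has the form required in Theorem~\ref{thm:core}(b), with $B=bNT$. We have $F\ge2/3$ on $K^n$, and $F\le1/3$ whenever $x^*$ is a column. Since $2/3-1/4>1/3$, it follows that $bNT>\lfloor n/|G|\rfloor^{c}$ for large $n$, with $G$ and $c$ as in that theorem. Decreasing $c$ proves (b).
\end{proof}

The linear order in part (a) is attained by a finite-precision variant of the maximum--minimum test of \cite{yadav}.

\begin{cor}\label{cor:jump}
Fix $A$ and $T\ge3D+1$. As $n\to\infty$, the least number of bits of a deterministic rule with response time $T$ is bounded if $T\ge T^*$, and is $\Theta(n)$ if $T<T^*$.
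\end{cor}
\begin{proof}
It remains to give an $O(n)$-bit rule with response time $3D+1$. The matrix $A^D$ is positive, so $\kappa=\tau(A^D)>0$. Put $M=\lceil2/\kappa\rceil$. At every slot divisible by $D+1$, each node checks that its in-neighbors are at distance less than $\delta$ from it. For each coordinate, it also computes $q_i=\lfloor Mx_i/\delta\rfloor$ modulo $2DM+1$. The results of the checks and the sets of residues are then flooded for $D$ slots. This takes $(2DM+1)n+O(\log(D+1))$ bits.

If all checks pass, then $|q_i-q_j|\le DM$, so the residues determine these differences. The nodes raise the alarm if, in addition, all $|q_i-q_j|\le M-1$. This implies $\delta$-consensus. From slot $k_0+D$ on, every column has oscillation at most $(1-\kappa)\delta$, so $|q_i-q_j|<(1-\kappa)M+1\le M-1$. A successful test thus starts by slot $k_0+2D$ and ends $D+1$ slots later.
\end{proof}

The constant $c$ given by the general proof is extremely small. On particular networks a direct argument gives useful constants.

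\begin{exmp}
Join two hubs by an undirected edge, and attach three leaves to each. Give every edge the weight $\gamma\le1/5$. For bits $u,v$, place the values $0.3\delta u\,(2,-1,-1)$ on the first three leaves, $-0.3\delta v\,(2,-1,-1)$ on the other three, and zero on the hubs. This vector is multiplied by $1-\gamma$ in each slot. Its oscillation is $1.2\delta$ if $u=v=1$, and at most $0.9\delta$ otherwise.

Use one pair of bits for each coordinate. A rule with response time $T\le1/(6\gamma)$ then decides whether two subsets of $\{1,\dots,n\}$ are disjoint. The hub states remain zero, so two parties can simulate the rule with $2bT+2$ bits. Hence $2bT+2\ge n$ for deterministic rules, and $bT=\Omega(n)$ for randomized ones \cite{ks}. Thus $T^*\to\infty$ as $\gamma\to0$, while the rule in Corollary~\ref{cor:jump} responds within ten slots.
\end{exmp}

\subsection{Other Distributed Algorithms}
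The proof uses little about \eqref{eq:cons}. Consider an algorithm on a fixed graph that applies the same law to each of $n$ coordinates separately. Let $u\in V$ be the data of one coordinate, and let $L_{j,k}u$ be what node $j$ can read about that coordinate at slot $k$. This may include stored past states. The maps $L_{j,k}$ are affine for Friedkin--Johnsen dynamics, for example, and for distributed gradient descent with costs $f_i(x)=\|x-r_i\|_2^2$.

Fix a node $i$, a slot $T\ge1$, and sets $K,U\subseteq V$ with $K\neq\emptyset$. At slot $T$, node $i$ must accept if all $n$ data columns lie in $K$, and must reject if one of them lies in $U$. The rule is deterministic and may depend on the slot index.

\begin{cor}\label{cor:generic}
If no $u\in U$ satisfies $L_{j,k}u\in L_{j,k}K$ for all $(j,k)\in C_i(T)$, then one bit suffices for every $n$. Otherwise the number of bits required tends to infinity with $n$. In the latter case it is $\Omega(n)$ if the maps are affine and $K$ is open and convex.
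\end{cor}
\begin{proof}
In the first case, let $s_j(0)=1$. Let $s_j(k+1)=1$ exactly when $s_l(k)=1$ for all $l\in\cN_j$ and all columns observed by $j$ lie in $L_{j,k}K$. Then $s_i(T)$ is the required decision.

In the second case, let $u\in U$ pass all these tests. The linear bound follows from Theorem~\ref{thm:core}(a), as in Theorem~\ref{thm:lower}. For arbitrary maps, choose $g_{j,k}\in K$ with $L_{j,k}g_{j,k}=L_{j,k}u$. Color each word of length $n$ in the letters $g_{j,k}$ by its $i$-transcript. For fixed $b$ and large $n$, the Hales--Jewett theorem \cite{hj} gives a nonempty set of positions, and fixed letters elsewhere, such that filling this set with any one letter yields the same color. Fill it with $u$ instead. Each observation then equals the corresponding observation of one of these words. So the transcript is unchanged and node $i$ accepts, which is an error.
\end{proof}

\section{Sensitivity Analysis}\label{sec:sens}
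\subsection{A Rule Based on Accumulated Variance}
The factor $D$ in Lemma~\ref{lem:basic} comes from adding differences along a path. We now add squared differences over time, and lose only a factor of order $\sqrt{\ln N}$. The entropy estimate below is of the kind used to study harmonic functions of random walks, as in \cite{bdky}.

In this subsection the weights $A(k)$ may vary with time. They are row stochastic, and $\alpha_{ij}(k)>0$ exactly when $j=i$ or $i$ hears $j$ at slot $k$. Consensus may be measured in any norm $\|\cdot\|$ on $\bR^n$. Each node knows $\delta$, its own current weights, and two integers $t,D\ge1$.

The rule works in phases of $t+D$ slots. Counting slots from the start of a phase, set $v_i(0)=0$ and, for $0\le k<t$,
\begin{equation}\label{eq:var}
v_i(k+1)=\sum_j\alpha_{ij}(k)\big[v_j(k)+\|x_j(k)-x_i(k+1)\|^2\big],
\end{equation}
rounded up to a multiple of $\delta^2/(16t)$. A node whose value reaches $\delta^2/8$ replaces it by a \emph{veto}. Vetoes are flooded until the phase ends. A node that has no veto at the end of the phase raises the alarm. Including the phase clock, the rule uses $O(\log(t+D))$ bits.

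\begin{thm}\label{thm:var}
Suppose that every product of $t$ consecutive weight matrices has ergodic coefficient at least $1/2$, and that every product of $D$ consecutive ones is positive. Then, in any norm and any dimension, the above rule has response time
$$2D+t\big(4+\lceil\tfrac12\log_2\ln N\rceil\big).$$
In the Euclidean norm it has response time $2D+4t$.
\end{thm}
\begin{proof}
Count slots from the start of a phase. Let $\mu_i(k)$ be row $i$ of $A(k-1)\cdots A(0)$, viewed as a probability distribution on $\cV$. Then $x_i(k)=\mu_i(k)X(0)$ and $\mu_i(k+1)=\sum_j\alpha_{ij}(k)\mu_j(k)$.

We first show that no alarm is premature. A veto reaches every node within $D$ slots, so an alarm implies $v_i(t)<\delta^2/8$ for all $i$. Apply a linear functional of norm one to the states, and call the resulting scalars $y_i(k)$. Let $w_i(k)$ be the variance of $y(0)$ under $\mu_i(k)$. By the law of total variance, $w$ obeys \eqref{eq:var} without rounding and with $y$ in place of $x$. Hence $w_i(t)\le v_i(t)$. For every node $u$,
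$$(y_i(t)-y_j(t))^2\le2(y_u(0)-y_i(t))^2+2(y_u(0)-y_j(t))^2.$$
Sum this against the pointwise minimum of $\mu_i(t)$ and $\mu_j(t)$, whose mass is at least $1/2$. We obtain
$$(y_i(t)-y_j(t))^2\le4w_i(t)+4w_j(t)<\delta^2.$$
Choosing a functional that attains the norm of $x_i(t)-x_j(t)$ gives $\|x_i(t)-x_j(t)\|<\delta$.

Next let $\Delta=\max_{i,j}\|x_i(0)-x_j(0)\|$. In terms of the total variation distance,
$$\|x_j(k)-x_i(k+1)\|\le\Delta\,\|\mu_j(k)-\mu_i(k+1)\|_{\rm TV}.$$
By Pinsker's inequality, the squared total variation distance is at most half the relative entropy. Since $\mu_i(k+1)$ is the mixture of the $\mu_j(k)$, this gives
\begin{multline*}
\sum_j\alpha_{ij}(k)\|x_j(k)-x_i(k+1)\|^2\\
\le\frac{\Delta^2}2\Big[\Ent\mu_i(k+1)-\sum_j\alpha_{ij}(k)\Ent\mu_j(k)\Big],
\end{multline*}
where $\Ent$ is the Shannon entropy in nats. By induction, up to and including the first veto if there is one,
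\begin{equation}\label{eq:ent}
v_i(k)\le\frac{\Delta^2}2\Ent\mu_i(k)+\frac{k\delta^2}{16t}\le\Delta^2\ln N+\frac{\delta^2}{16}.
\end{equation}
So there is no veto if $\Delta<\delta/(4\sqrt{\ln N})$. The disagreement halves every $t$ slots. This condition therefore holds for every phase that starts at least $t(2+\lceil\frac12\log_2\ln N\rceil)$ slots after $k_0$. Such a phase ends within $2(t+D)$ further slots.

In the Euclidean norm, the unrounded value of $v_i(k)$ is the mean of $\|x_u(0)-x_i(k)\|^2$ for $u$ drawn from $\mu_i(k)$. This is at most $\Delta^2$, so $\ln N$ can be replaced by $1$ in the last bound of \eqref{eq:ent}.
\end{proof}

\subsection{The Worst-Case Response Time}
We return to fixed networks and the maximum norm. Let $W(N,D,t)$ be the largest value of $T^*$ over networks that satisfy Assumption~\ref{ass} and have at most $N$ nodes, diameter at most $D$ and mixing time at most $t$.

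\begin{thm}\label{thm:worst}
There are absolute constants $c,C,\Lambda_0>0$ such that, for all positive integers $N,D,t$ with $N>D$ and $\Lambda:=\min\{D,\ln N\}\ge\Lambda_0$,
$$c\,(D+t\ln\Lambda)\le W(N,D,t)\le C\,(D+t\ln\Lambda).$$
\end{thm}
\begin{proof}
The overhead of the rule in Theorem~\ref{thm:var} does not depend on $n$. By Theorem~\ref{thm:lower}(a), its response time is therefore at least $T^*$. Together with Lemma~\ref{lem:basic}, this proves the upper bound.

For the lower bound, first take the directed cycle $0\to1\to\dots\to D\to0$. Let every node also listen to node $0$, with weight at least $1/2$. The mixing time is one and the diameter is at most $D$. We have $d_{01}=D$, $d_{i1}=i-1$ for $i\ge1$, and $d_{i,i+1}=D-i+1$ for $1\le i<D$. By Lemma~\ref{lem:basic}, $W\ge D/2$. If $t<\sqrt\Lambda$, then $t\ln\Lambda\le D$ and we are done. So assume $t\ge\sqrt\Lambda$. It remains to construct a network with $T^*=\Omega(t\ln\Lambda)$.

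\emph{The network.} We use a lamplighter walk with resets. Let $\ell$ be the largest odd integer with $3\ell^3\le\sqrt\Lambda$. We choose $\Lambda_0$ so that $\ell>72^4$. Put $\gamma=4/t$ and $\beta=\ell^2\gamma$, so that $\beta\le1/4$ and $21\gamma\le1/2$. The nodes are the tuples
$$(u,\varphi,h,w)\in\bZ_\ell\times\bZ_2\times\bZ_{\ell^3}\times\{\pm1\}^{\bZ_{\ell^3}},$$
consisting of a position, a flag, a head and a row of lamps. Let $A$ be the transition matrix of the walk that makes one of the following moves in each slot.
\begin{itemize}
\item With probability $\beta$ it \emph{steps}. It draws a uniform sign, adds it to $u$, writes it on lamp $h$, and increases $h$ by one.
\item With probability $\gamma$ it \emph{resets} to $(u,\varphi+1,0,\mathbf 1)$.
\item Otherwise it stays.
\end{itemize}

There are $2\ell^42^{\ell^3}\le e^\Lambda\le N$ nodes. To reach a given node from any other, first set the flag with one or two resets. Then make between $\ell^3+\ell$ and $2\ell^3+\ell$ steps, so that the head ends in the right place. The last $\ell^3$ signs are dictated by the target lamps. Since $\ell$ is odd, the earlier signs can produce any position. The network is thus strongly connected, with diameter at most $3\ell^3\le D$.

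To bound the mixing time, couple two walks as follows. While their flags differ, make their resets disjoint events. The flags then agree after a mean time of at most $1/(2\gamma)$. From then on, let both walks make the same kind of move, with opposite signs until their positions agree and equal signs afterwards. Half the difference of the positions performs a simple random walk on $\bZ_\ell$, so they agree after a mean time of at most $\ell^2/(4\beta)=1/(4\gamma)$. The next reset merges the walks. The total mean time is less than $2/\gamma=t/2$, so $\tau(A^t)\ge1/2$.

\emph{A state that is slow to reach consensus.} Put $T=\lfloor(\ln\ell)/(200\gamma)\rfloor$ and $\rho=\ell^{-1/4}$. Then
$$(1-21\gamma)^k\ge e^{-42\gamma k}\ge\rho\qquad(0\le k\le T).$$
Let $x=(\delta/\rho)\cos(2\pi u/\ell)$. This is an eigenvector of $A$ with eigenvalue $1-\beta(1-\cos(2\pi/\ell))\in[1-21\gamma,1]$. Hence $A^kx\notin K$ for $k\le T$. We will show that
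\begin{equation}\label{eq:plaus}
P_jA^kx\in P_jA^kK\qquad(j\in\cV,\ 0\le k\le T).
\end{equation}
This gives $T^*\ge T+1\ge t(\ln\ell)/800$, as required.

\emph{Proof of \eqref{eq:plaus}.} Fix $k\le T$ and $j=(u,\varphi,h,w)$. The in-neighbors of $j$ are the nodes $j_+$ and $j_-$ reached by a step and the node $j_0$ reached by a reset. Up to an additive constant, $P_jy$ is determined by
$$\partial y=\Big(\frac{y_{j_+}-y_{j_-}}2,\ \frac{y_{j_+}+y_{j_-}}2-y_j,\ y_{j_0}-y_j\Big).$$
Adding a constant preserves $K$, so it suffices to find $g\in K$ with $\partial A^kg=\partial A^kx$. Here $\partial A^kx=(e_1,e_2,0)$, with
$$|e_1|\le\frac{2\pi\delta}{\rho\ell},\qquad|e_2|\le\frac{2\pi^2\delta}{\rho\ell^2}.$$
We combine three functions of the node $(u',\varphi',h',w')$, each bounded by one in modulus. The first two depend only on $(h',w')$. For such a function $g$, the paths that contain a reset contribute the same amount to every entry of $A^kg$. They can therefore be ignored in $\partial A^kg$.

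Let $g_1=w'_h\mathbf 1\{h'\ne h\}$. Condition on there being no reset and on the number of steps. Starting from $j$, the mean of $g_1$ is zero, because either the head has not moved or lamp $h$ carries a fresh sign. Starting from $j_\pm$, it is $\pm1$ if there are at most $\ell^3-2$ steps, and zero otherwise. Given no reset, the mean number of steps is at most $2\beta T\le(\ell^3-1)/2$. Hence
$$\partial A^kg_1=(p_1,0,r_1),\qquad p_1\ge(1-\gamma)^k/2\ge\rho/2.$$

Let $g_2=\operatorname{Re}(\zeta\omega^{h'})$, where $\omega=e^{2\pi\mathrm i/\ell}$ and $|\zeta|=1$. The paths without a reset contribute $\operatorname{Re}(\zeta\mu^k\omega^{h'})$ to $A^kg_2$, where $\mu=1-\gamma-\beta+\beta\omega$. We have $|\mu|\ge\operatorname{Re}\mu\ge1-21\gamma$. For a suitable $\zeta$,
$$\partial A^kg_2=(0,p_2,r_2),\qquad p_2=|\mu|^k|\omega-1|\ge4\rho/\ell.$$

Finally, $g_3=(-1)^{\varphi'}$ is an eigenvector with eigenvalue $1-2\gamma$, so
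$$\partial A^kg_3=(0,0,p_3),\qquad|p_3|\ge2\rho.$$

Put $c_1=e_1/p_1$, $c_2=e_2/p_2$ and $c_3=-(c_1r_1+c_2r_2)/p_3$. Then $g=c_1g_1+c_2g_2+c_3g_3$ satisfies $\partial A^kg=\partial A^kx$. Since $|r_1|,|r_2|\le2$, we have
$$|c_1|+|c_2|\le\frac{18\delta}{\rho^2\ell},\qquad|c_3|\le\frac{18\delta}{\rho^3\ell}.$$
Therefore $\osc(g)\le72\delta\ell^{-1/4}<\delta$, which proves \eqref{eq:plaus}.
\end{proof}

\begin{rem}
The logarithmic factor in Theorem~\ref{thm:worst} depends on two features of the model. It disappears in the Euclidean norm, by Theorem~\ref{thm:var}. It also disappears if the storage restriction of \cite{xie} is dropped. A node that keeps an old state can test whether $\|x_i(k+t_A)-x_i(k)\|<\delta/4$. If all nodes pass, the contraction of $A^{t_A}$ gives $\delta$-consensus, and all nodes pass once $k\ge k_0+2t_A$. Corollary~\ref{cor:generic} still applies to such rules, with the larger observations.
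\end{rem}

\section{Conclusion}\label{sec:concl}
For a fixed strongly connected network and the maximum norm, a minimum-consensus counter of local ages is the fastest deterministic stopping rule whose overhead is independent of the dimension. Saving one more slot requires an overhead at least linear in the dimension. For large networks, the worst-case optimal response time has order $D+t\log\min\{D,\ln N\}$. Two questions remain open. One is whether the constant in Theorem~\ref{thm:lower}(a) can be made practical for general networks. The other is whether the randomized bound in Theorem~\ref{thm:lower}(b) can be made linear in $n$.

\end{document}
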